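\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Distribution-free p-values from a common sample\\ need only a $\log\log m$ correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ hypotheses about the means of bounded losses, all tested on the same $n$ independent observations, with no assumption on how the losses depend on each other. For the Hoeffding, Bentkus, Pelekis--Ramon--Wang and exact binomial p-values, we prove that Simes' inequality holds up to a factor of order $\log\log m$, uniformly in $n$ and in the target risk. For general valid p-values the sharp factor has order $\log m$. It follows that the Benjamini--Hochberg procedure at level $q$ has false discovery rate $O(q\log(e/q)\log\log m)$, and an example shows that the dependence on $q$ is nearly optimal. The same theorem gives an $O(\log n)$ weak type $(1,1)$ bound for the maximal function over Hamming balls.
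\end{abstract}

\section{Introduction}

A standard way to calibrate a predictive algorithm is to list $m$ configurations, compute for each one a valid p-value for the hypothesis that its risk is too large, and pass these p-values to a multiple testing algorithm \cite{LTT}. For bounded losses the p-values come from the inequalities of Hoeffding \cite{Hoeffding} and Bentkus \cite{Bentkus}; see \cite{RCPS}. Alvarez \cite{Alvarez} derived a third one, the PRW p-value, from an inequality of Pelekis, Ramon and Wang \cite{PRW}, and discussed its use in algorithms that control the family-wise error rate (FWER).

All $m$ p-values are computed on one calibration set, so they are dependent in an unknown way. The fixed sequence and fallback procedures considered in \cite{Alvarez} are not affected by this. The Simes test \cite{Simes} and the Benjamini--Hochberg (BH) procedure \cite{BH} for the false discovery rate (FDR) are affected. Their general guarantees lose the factor $1+\frac12+\dots+\frac1m\sim\log m$ \cite{Hommel,BY}, and this loss is attained if nothing is known beyond the validity of each p-value \cite{Hommel,GuoRao}.

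We show that in calibration the loss is exponentially smaller: $\log m$ can be replaced by a constant times $\log\log m$ in Simes' inequality (Theorem~\ref{main}). The independence of the \emph{observations}, already assumed in order to make each p-value valid, restricts the dependence between the \emph{p-values}. The gain does not come from slack in the concentration inequalities, since the result also covers exact binomial p-values for $0$--$1$ losses.

The closest statistical work concerns jointly Gaussian statistics. There BH can exceed its nominal level $q$ \cite{Dobriban}, by a factor of order at least $\sqrt{\log(1/q)}$ \cite{Lei}; for positive results see \cite{ShangGuo,Wei,Zhang}. We use no normal approximation, and $m$ may be arbitrarily large compared with $n$. On the analytic side our result is a maximal inequality. Harrow, Kolla and Schulman \cite{HKS} proved a dimension-free $L^2$ maximal inequality on the hypercube. In $\mathbb{R}^n$, Spector and Stockdale \cite{SS} proved weak type $(1,1)$ bounds of order $\log n$ for the heat semigroup and $\sqrt n\log n$ for balls. Their logarithm, like ours, comes from a sum over dyadic scales. Binomial tails correspond to balls, so we must avoid the polynomial loss in passing from balls to a semigroup.

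Our setting is as follows. Let $X_1,\dots,X_n$ be independent observations. Let $L_{ij}\in[0,1]$, a function of $X_i$, be the loss of configuration $j\in\{1,\dots,m\}$ on observation $i$, and put $S_j\coloneqq\sum_iL_{ij}$. In the i.i.d.\ case $S_j/n$ is the empirical risk, $R_j\coloneqq\E L_{1j}$ is the theoretical risk, and for a given $\alpha\in(0,1)$ we test
\begin{equation}\label{hyp}
H_{0,j}:R_j>\alpha\quad\text{vs.}\quad H_{1,j}:R_j\le\alpha,\qquad j=1,\dots,m.
\end{equation}
Let $\cN$ be the set of true nulls, of size $m_0\ge1$. The upper bounds use only that $\E L_{ij}\ge\alpha$ for all $i$ and all $j\in\cN$, so identical distributions are not required. Throughout, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

\section{Main results}

Let $N\sim Bin(n,\alpha)$, $b_k\coloneqq\Prob(N=k)$ and $F_k\coloneqq\Prob(N\le k)$. The three concentration inequalities share the following classical ingredient \cite{Hoeffding,Bentkus,PRW}.

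\begin{theorem}\label{convex}
If $j\in\cN$, then $\E g(S_j)\le\E g(N)$ for every convex non-increasing function $g$.
\end{theorem}

This leads to the bound
\[
p^*(x)\coloneqq\inf_{a>x}\frac{\E(a-N)_+}{a-x},\qquad 0\le x\le n,
\]
which is non-decreasing in $x$ and lies in $[F_0,1]$. Put $h_k(x)\coloneqq(k+1-x)_+$ and $\mu_k\coloneqq\E h_k(N)=F_0+\dots+F_k$. For integers $0\le k<n\alpha$ put
\[
d_k\coloneqq n\alpha-k,\qquad\beta_k\coloneqq\alpha(n-k),\qquad\theta_k\coloneqq d_k/\beta_k\in(0,1].
\]
The number $1/\theta_k$ is the factor in the PRW inequality. Since $1-\theta_k=(1-\alpha)k/\beta_k$, the sequence $\theta_k$ decreases, and
\begin{equation}\label{ratio}
\frac{b_k}{b_{k+1}}=\frac{(1-\alpha)(k+1)}{\beta_k}=1-\theta_k+\frac{1-\alpha}{\beta_k}.
\end{equation}
The first equality also gives
\begin{equation}\label{geom}
b_{i-1}\le(1-\theta_k)b_i\quad\text{and hence}\quad F_{i-1}\le(1-\theta_k)F_i,\qquad 1\le i\le k.
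\end{equation}

Suppose that the observed total loss is $x$, and let $k=\lceil x\rceil$. The PRW p-value of \cite{Alvarez} is $F_k/\theta_k$ if $x<\lceil n\alpha\rceil-1$, and is at least $1$ otherwise. The Bentkus p-value is $eF_k$, and the tight Hoeffding p-value is $\inf_{\eta>0}\E e^{\eta(x-N)}$. We record the standard facts about $p^*$ that we need.

\begin{corollary}\label{pstar}
\emph{(a)} If $F_k\le u<F_{k+1}$ and $p^*(x)\le u$, then $h_k(x)\ge\mu_k/u$. In particular $p^*(S_j)$ is a valid p-value for \eqref{hyp}.

\emph{(b)} The PRW, Bentkus and Hoeffding p-values are all at least $p^*(x)$.
\end{corollary}

\begin{proof}
(a) Let $u<u'<F_{k+1}$. For some $a$ we have $\E(a-N)_+-u'a\le-u'x$. The left side is convex in $a$ and is smallest at $a=k+1$, so $\mu_k\le u'(k+1-x)$. Let $u'\downarrow u$. Validity follows from Markov's inequality and Theorem~\ref{convex}.

(b) Let $k=\lceil x\rceil$. For PRW take $a=k+1$, and note that $\mu_k\le F_k/\theta_k$ by \eqref{geom}. For Hoeffding take $a=x+1/\eta$ and use $(1+t)_+\le e^t$. For Bentkus we may assume $k<n$. Put $e^\eta=F_{k+1}/F_k$. The sequence $(F_i)$ is log-concave, so $\Prob(N\le t)\le F_ke^{\eta(t-k)}$ for all real $t$. Integrating up to $a=k+1/\eta$ gives $p^*(x)\le p^*(k)\le eF_k$.
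\end{proof}

From now on the p-values may be any statistics satisfying
\begin{equation}\label{type}
p_j\ge p^*(S_j)/e,\qquad j\in\cN.
\end{equation}
This includes the three p-values above, their minimum, and the binomial tail $F_{\lceil S_j\rceil}$ itself.

\subsection{Outline}

\begin{itemize}
\item We must bound the proportion of null p-values below $u$, divided by $u$, for all $u$ at once. We dominate it by a smoothed statistic $w(s)$, where $s$ is a time variable in which level $k$ occupies an interval of length $\theta_k$. Only about $\log m$ integer times matter.
\item When observations are resampled one at a time, $w$ satisfies an approximate heat equation. This yields an energy estimate free of $n$ and $m$ (Lemma~\ref{energy}), which is the main step.
\item The energy estimate bounds the maximum of $w$ along a sample that is being continually resampled (Lemma~\ref{moving}).
\item Returning to a fixed sample costs the logarithm of the number of times (Lemma~\ref{static}). This gives $\log\log m$.
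\end{itemize}

In the lemmas we assume that $\E L_{ij}=\alpha$ for $j\in\cN$ and that $K\coloneqq\lfloor n\alpha\rfloor-1\ge0$. Then $\beta_k\ge d_k\ge1$ for $k\le K$, and $d_K<2$. Put $s_{-1}\coloneqq0$ and $s_k\coloneqq\theta_0+\dots+\theta_k$. For $s\in\mathbb{R}$ let $k(s)$ be the least $k\in\{0,\dots,K\}$ with $s\le s_k$, or $K$ if there is none, and set
\[
\theta(s)\coloneqq\theta_{k(s)},\qquad\rho(s)\coloneqq1+d_{k(s)}\theta_{k(s)}.
\]
The first lemma concerns only the binomial distribution and is proved in the Appendix.

\begin{lemma}\label{binom}
\begin{itemize}
\item[(a)] $|\rho(s)-\rho(s')|+\rho(s)|\theta(s)-\theta(s')|\le C(1+|s-s'|)$. In particular $\rho(s)\le C(1+|s-s'|)\rho(s')$.
\item[(b)] $\sum_{k=0}^K\big(\rho(s_k)\beta_k(\theta_k+b_k)\big)^{-1}\le C$.
\item[(c)] $h_k(l)/\mu_k\le C(1+\theta_l/b_l)\,e^{-(s_k-s_l)/2}$ for $0\le l\le k\le K$.
\end{itemize}
\end{lemma}

Write $X=(X_1,\dots,X_n)$. For a bounded function $f$ of $X$, let $f^{(i)}$ be its value after $X_i$ is replaced by an independent copy $X_i'$, and let $\nabla_if\coloneqq f^{(i)}-f$. For a function $W\ge1$ define
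\[
\cL f\coloneqq\sum_{i=1}^n\E[\nabla_if\mid X],\qquad
\cE_W(f,g)\coloneqq\frac12\sum_{i=1}^n\E\frac{\nabla_if\,\nabla_ig}{WW^{(i)}}.
\]
We abbreviate $\cE=\cE_1$ and $\cE_W(f)=\cE_W(f,f)$. Exchanging $X_i$ and $X_i'$ shows that $\E[g\,\cL f]=-\cE(f,g)$.

Fix weights $\nu_j>0$, $j\in\cN$, with sum $1$. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $X$. Then $N_j\coloneqq\sum_i\one\{U_i\le L_{ij}\}$ is $Bin(n,\alpha)$ and $\E[N_j\mid X]=S_j$. For $g:\{0,\dots,n\}\to\mathbb{R}$ put
\[
Tg\coloneqq\sum_{j\in\cN}\nu_j\,\E[g(N_j)\mid X],\qquad
\phi_k\coloneqq\frac{T\one_{\{k\}}}{b_k},\qquad
\Phi_k\coloneqq\frac{T\one_{\{0,\dots,k\}}}{\beta_kb_k}.
\]
Note that $\E\,Tg=\E g(N)$. Thus $\phi_k\ge0$ has mean $1$.

\begin{lemma}\label{resample}
For $0\le k\le K$ we have $\cL\Phi_k=\phi_{k+1}-\phi_k$. If $W=TG$ with $G\ge\lambda\ge1$, then for all real $c_0,\dots,c_K$,
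\[
\cE_W\Big(\sum_{k=0}^Kc_k\Phi_k\Big)\le\frac2\lambda\sum_{k=0}^K\frac{c_k^2}{\beta_kb_kG(k)}.
\]
\end{lemma}

\begin{proof}
Let $N_j^{(i)}$ be the count obtained by resampling $(X_i,U_i)$. This replaces the $i$th indicator by an independent Bernoulli$(\alpha)$ variable. Summed over $i$, the probability of moving from $l$ to $l+1$ is $\alpha(n-l)$, and that of moving to $l-1$ is $(1-\alpha)l$. Hence
\[
\cL T\one_{\{0,\dots,k\}}=(1-\alpha)(k+1)\,T\one_{\{k+1\}}-\beta_k\,T\one_{\{k\}},
\]
and \eqref{ratio} gives the first claim.

Next, $\sum_kc_k\Phi_k=Tg$, where $g(k)-g(k+1)=c_k/(\beta_kb_k)$ for $k\le K$ and $g$ vanishes above $K$. By the Cauchy--Schwarz inequality,
\[
(\nabla_iTg)^2\le(W+W^{(i)})\sum_j\nu_j\,
\E\bigg[\frac{(g(N_j^{(i)})-g(N_j))^2}{G(N_j^{(i)})+G(N_j)}\,\bigg|\,X,X_i'\bigg].
\]
Since $(W+W^{(i)})/(WW^{(i)})\le2/\lambda$, taking expectations and summing over $i$ gives
\[
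\cE_W(Tg)\le\frac2\lambda\sum_{k=0}^K\beta_kb_k\frac{(g(k)-g(k+1))^2}{G(k)+G(k+1)}.\qedhere
\]
\end{proof}

We now smooth in $k$. Convolve $(1+a^2)^{-3}$ with a nonzero, nonnegative Schwartz function whose Fourier transform has compact support, and normalize. This gives a probability density $\kappa_1$ on $\mathbb{R}$, with compactly supported Fourier transform, such that
\[
\kappa_1(a)\ge C^{-1}(1+|a|)^{-6},\qquad
\kappa_1(a)+|\kappa_1'(a)|+|\kappa_1''(a)|\le C(1+|a|)^{-6}.
\]
Let $\kappa(a)\coloneqq\varepsilon\kappa_1(\varepsilon a)$, where $\varepsilon\in(0,1]$ will be chosen in the next lemma. For $s\in\mathbb{R}$ define
\[
\pi_k(s)\coloneqq\int_{s_{k-1}}^{s_k}\kappa(s-t)\,dt,\qquad
w(s)\coloneqq\sum_{k=0}^K\pi_k(s)\phi_k,\qquad
y(s)\coloneqq\sum_{k=0}^K\kappa(s-s_k)\Phi_k.
\]
Summation by parts and Lemma~\ref{resample} give
\begin{equation}\label{heat}
w'=\cL y+\xi,\qquad
\xi(s)\coloneqq\kappa(s)\phi_0-\kappa(s-s_K)\phi_{K+1},\qquad
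\int_{\mathbb{R}}\E|\xi(s)|\,ds\le2.
\end{equation}
Given $\lambda\ge1$, put $W(s)\coloneqq\lambda+w(s)$. For functions of $(s,X)$ write
\[
\langle f,g\rangle\coloneqq\int_{\mathbb{R}}\cE_{W(s)}(f(s),g(s))\,\frac{ds}{\rho(s)},\qquad
\|f\|^2\coloneqq\langle f,f\rangle.
\]
The sums defining $w$ and $y$ are finite and $\rho$ is bounded. Therefore $\|w\|$ and $\|\rho y\|$ are finite, and $w(s)\to0$ uniformly in $X$ as $|s|\to\infty$.

\begin{lemma}\label{energy}
There is an absolute constant $\varepsilon$ such that $\|\rho y\|^2+\|w\|^2\le C/\lambda$ for every $\lambda\ge1$.
\end{lemma}

\begin{proof}
Until $\varepsilon$ is fixed, no constant depends on it.

\emph{Step 1: comparing $w$ with $\rho y$.} For $0<\theta\le1$ define the translation invariant operator
\begin{align*}
A_\theta g(a)&\coloneqq\theta^{-2}\Big(\int_0^\theta g(a+t)\,dt-(1-\theta)\int_0^\theta g(a-t)\,dt\Big)\\
&=\int_0^1g(a-\theta t)\,dt+\int_{-1}^1(1-|t|)\,g'(a+\theta t)\,dt.
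\end{align*}
The second expression shows that
\begin{equation}\label{Abounds}
|A_\theta\kappa|+|\partial_\theta A_\theta\kappa|\le C\kappa,\qquad
|A_\theta g(a)-g(a)|\le2\sup_{|t|\le1}|g'(a+t)|.
\end{equation}
With $\pi_{K+1}\coloneqq0$, summation by parts gives
\[
w=\sum_{k=0}^K\beta_k\Big(\pi_k-\frac{b_k}{b_{k+1}}\pi_{k+1}\Big)\Phi_k.
\]
Write $a=s-s_k$. Then $\pi_k(s)=\int_0^{\theta_k}\kappa(a+t)\,dt$ and $\pi_{k+1}(s)=\int_0^{\theta'}\kappa(a-t)\,dt$, where $\theta'=\theta_{k+1}$ if $k<K$ and $\theta'=0$ if $k=K$. In both cases $0\le\theta_k-\theta'\le2/\beta_k$, because $\theta_{k+1}\ge(d_k-1)/\beta_k$ and $d_K<2$. By \eqref{ratio}, the coefficient of $\Phi_k$ is therefore
\[
d_k\theta_k\,A_{\theta_k}\kappa(a)+O(\kappa(a))
=\rho(s)\,A_{\theta(s)}\kappa(a)+O\big((1+|a|)\kappa(a)\big).
\]
The equality uses \eqref{Abounds} and Lemma~\ref{binom}(a). We conclude that $w=\rho y+e_1+e_2$, where
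\[
e_1(s)=\rho(s)\big(A_{\theta(s)}y-y\big)(s),\qquad
e_2(s)=\sum_{k=0}^Kc_k(s)\Phi_k,
\]
and the deterministic coefficients satisfy $|c_k(s)|\le C(1+|s-s_k|)\kappa(s-s_k)$.

\emph{Step 2: the term $e_1$.} Fix a real Schwartz function $\psi_1$ whose Fourier transform equals $1$ on the support of that of $\kappa_1$, and let $\psi(a)=\varepsilon\psi_1(\varepsilon a)$. Then $y=\psi*y$. Hence $A_\theta y-y=\chi_\theta*y$, where $\chi_\theta=A_\theta\psi-\psi$. By \eqref{Abounds},
\[
|\chi_\theta(a)|\le C\varepsilon^2(1+\varepsilon|a|)^{-9}.
\]
The two-sided bound on $\kappa_1$ and the positivity of the $\phi_k$ give $W(s-a)\le C(1+\varepsilon|a|)^6W(s)$ pointwise. Consequently
\[
\cE_{W(s)}(g)^{1/2}\le C(1+\varepsilon|a|)^6\,\cE_{W(s-a)}(g)^{1/2}
\]
for every bounded $g$. Put $\omega(s)^2=\rho(s)\cE_{W(s)}(y(s))$, so that $\int\omega^2=\|\rho y\|^2$. Minkowski's inequality and Lemma~\ref{binom}(a) yield
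\[
\Big(\frac{\cE_{W(s)}(e_1(s))}{\rho(s)}\Big)^{1/2}
\le C\int_{\mathbb{R}}\frac{\varepsilon^2(1+|a|)^{1/2}}{(1+\varepsilon|a|)^3}\,\omega(s-a)\,da.
\]
The kernel on the right has integral $O(\varepsilon^{1/2})$. By Young's inequality, $\|e_1\|\le C\varepsilon^{1/2}\|\rho y\|$. We now fix $\varepsilon$ so that $\|e_1\|\le\frac12\|\rho y\|$.

\emph{Step 3: the term $e_2$.} We have $W(s)=TG$, where $G(k)=\lambda+\pi_k(s)/b_k$ for $k\le K$ and $G(k)=\lambda$ otherwise. Since $\lambda\ge1$ and $\kappa\le C$,
\[
b_kG(k)\ge C^{-1}(\theta_k+b_k)\,\kappa(s-s_k),\qquad k\le K.
\]
Lemma~\ref{resample} and Lemma~\ref{binom}(a),(b) now give
\[
\|e_2\|^2\le\frac C\lambda\sum_{k=0}^K\frac1{\rho(s_k)\beta_k(\theta_k+b_k)}
\int_{\mathbb{R}}(1+|a|)^3\kappa(a)\,da\le\frac C\lambda.
\]

\emph{Step 4: testing the equation against $1/W$.} Since $\nabla_i(1/W)=-\nabla_iw/(WW^{(i)})$, equation \eqref{heat} gives
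\[
\frac d{ds}\E\log(W/\lambda)=\cE_W(y,w)+\E[\xi/W].
\]
The left side integrates to zero over $\mathbb{R}$, so $\langle\rho y,w\rangle\le2/\lambda$. Therefore
\[
\|\rho y\|^2=\langle\rho y,\,w-e_1-e_2\rangle
\le\frac2\lambda+\frac12\|\rho y\|^2+\frac C{\sqrt\lambda}\|\rho y\|.
\]
This gives $\|\rho y\|^2\le C/\lambda$, and the bound for $w=\rho y+e_1+e_2$ follows.
\end{proof}

Let $(X(s))_{s\in\mathbb{R}}$ be the process in which each observation is independently resampled at rate $1/\rho(s)$, and each $X(s)$ has the law of $X$. Up to a change of time, this is the dynamical sequence of \cite{BHPS}. Its transition operator from $s$ to $s'$ is $P_{t(s')-t(s)}$, where $P_t\coloneqq e^{t\cL}$ is self-adjoint and $t(s)\coloneqq\int_0^s\rho^{-1}$. Fix deterministic times $\tau_1<\dots<\tau_J$.

\begin{lemma}\label{moving}
Let $\lambda\ge1$, and let $B_r$ be the set of samples on which $w(\tau_r)\ge\lambda$. Then
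\[
Q\coloneqq\Prob\big(X(\tau_r)\in B_r\text{ for some }r\big)\le C/\lambda.
\]
\end{lemma}

\begin{proof}
Let $z(s)$ be the function of $x$ given by
\[
z(s)(x)=\Prob\big(X(\tau_r)\in B_r\text{ for some }\tau_r\ge s\mid X(s)=x\big).
\]
Then $0\le z\le1$, and $z(s)=0$ for $s>\tau_J$. Away from the times $\tau_r$, $z$ is Lipschitz in $s$ and $z'=-\cL z/\rho$ for almost every $s$. At $\tau_r$ it drops by an amount $\Delta_r\coloneqq z(\tau_r)-z(\tau_r+)\ge0$, which vanishes outside $B_r$.

Between drops $\E z$ is constant, so $\sum_r\E\Delta_r=Q$. Between drops we also have $(\E z^2)'=2\cE(z)/\rho$, and the drop of $\E z^2$ at $\tau_r$ is at most $2\E\Delta_r$. Hence
\begin{equation}\label{zenergy}
\int_{\mathbb{R}}\cE(z)\,\frac{ds}\rho\le Q.
\end{equation}
Let $\ell=\log(W/\lambda)$. Then $\ell(\tau_r)\ge\log2$ on $B_r$, and $\E[z\ell]$ vanishes at $\pm\infty$. Integrating its derivative and using \eqref{heat}, we obtain
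\[
Q\log2\le\sum_r\E[\Delta_r\,\ell(\tau_r)]
=\int_{\mathbb{R}}\Big(-\cE(y,z/W)+\E[z\xi/W]+\frac{\cE(z,\ell)}\rho\Big)ds.
\]
We use the elementary inequalities
\[
|\nabla_i(z/W)|\le\frac{|\nabla_iz|}{\sqrt{WW^{(i)}}}+\frac{|\nabla_iw|}{WW^{(i)}},\qquad
|\nabla_i\ell|\le\frac{|\nabla_iw|}{\sqrt{WW^{(i)}}}.
\]
For the first, assume by symmetry that $W^{(i)}\ge W$ and write $\nabla_i(z/W)=\nabla_iz/W^{(i)}+z\nabla_i(1/W)$. The second says that the logarithmic mean is at least the geometric mean. By Cauchy--Schwarz and \eqref{zenergy},
\[
Q\log2\le\|\rho y\|\big(\sqrt Q+\|w\|\big)+\frac2\lambda+\sqrt Q\,\|w\|.
\]
Lemma~\ref{energy} gives $Q\le C\sqrt{Q/\lambda}+C/\lambda$, and thus $Q\le C/\lambda$.
\end{proof}

The next lemma combines the second moment method with the dyadic splitting of Rademacher and Menshov.

\begin{lemma}\label{static}
For any measurable sets $B_1,\dots,B_J$,
\[
\Prob\Big(X\in\bigcup_rB_r\Big)\le\big(1+4\lceil\log_2J\rceil\big)\,
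\Prob\big(X(\tau_r)\in B_r\text{ for some }r\big).
\]
\end{lemma}

\begin{proof}
We first recall Rota's argument \cite{Rota}. Attach independent standard exponential clocks to the observations. Let $g_t$ be the conditional expectation of $g(X)$ given all the clocks and those $X_i$ whose clock exceeds $t$. This is a reverse martingale, and $P_tg(X)=\E[g_t\mid X]$. By the inequalities of Jensen and Doob, for any finite set of times,
\begin{equation}\label{rota}
\E\max_t|P_tg|^2\le4\,\E g^2.
\end{equation}

Shrinking the sets, we may assume that they are disjoint. Put $t_r=t(\tau_r)$. For a set $I$ of indices put $a_I=\sum_{r\in I}\Prob(X\in B_r)$, and let $a=a_{\{1,\dots,J\}}$. For any real $t$, let $f_I=\sum_{r\in I}P_{|t-t_r|}\one_{B_r}$. By self-adjointness, disjointness and \eqref{rota},
\[
\E f_I^2=\sum_{r\in I}\E\big[\one_{B_r}P_{|t-t_r|}f_I\big]\le2\,(a_I\,\E f_I^2)^{1/2},
\]
so $\E f_I^2\le4a_I$. If all indices in $I$ precede all indices in $I'$, choose $t$ between the two groups of times. Then
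\[
\sum_{r\in I,\,r'\in I'}\Prob\big(X(\tau_r)\in B_r,\ X(\tau_{r'})\in B_{r'}\big)
=\E[f_If_{I'}]\le2(a_I+a_{I'}).
\]
Bisect $\{1,\dots,J\}$ repeatedly. Each pair $r<r'$ is separated exactly once. There are $\lceil\log_2J\rceil$ rounds, and each contributes at most $2a$. Thus $Y=\sum_r\one\{X(\tau_r)\in B_r\}$ satisfies $\E Y=a$ and $\E Y^2\le(1+4\lceil\log_2J\rceil)a$. The claim follows from $(\E Y)^2\le\Prob(Y>0)\,\E Y^2$.
\end{proof}

We can now prove our main theorem. The temporary assumptions made for the lemmas are dropped.

\begin{theorem}\label{main}
There is an absolute constant $C_0\ge1$ with the following property. Let $X_1,\dots,X_n$ be independent, and let $L_{ij}\in[0,1]$ be functions of $X_i$ with $\E L_{ij}\ge\alpha$ for $j\in\cN$. Let the $p_j$ satisfy \eqref{type}. Let $\nu_j>0$, $j\in\cN$, have sum $1$ and minimum $\nu_*$, and put
\[
M\coloneqq\sup_{u>0}\frac1u\sum_{j\in\cN}\nu_j\one\{p_j\le u\}.
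\]
Then for every $\lambda>0$,
\[
\Prob(M\ge\lambda)\le\frac{C_0}\lambda\,\log\big(e+\min\{n,\log(1/\nu_*)\}\big).
\]
\end{theorem}

\begin{proof}
By \eqref{type} we may take $p_j=p^*(S_j)$, at the cost of a factor $e$. Replacing $L_{ij}$ by $\alpha L_{ij}/\E L_{ij}$ can only decrease these p-values, so we may assume $\E L_{ij}=\alpha$. It suffices to bound $\Prob(M>\lambda)$ for $\lambda$ larger than an absolute constant; in particular, let $\lambda>2$.

Put $V(u)=\sum_j\nu_j\one\{p_j\le u\}$ and suppose that $V(u)>\lambda u$ for some $u$. Then $F_0\le u<1/\lambda$ and $V(u)\ge\nu_*$. Increasing $u$ to $\nu_*/\lambda$ if necessary, we find $u\in[\nu_*/\lambda,1/\lambda]$ with $V(u)\ge\lambda u$. Choose $k$ with $F_k\le u<F_{k+1}$. By Jensen's inequality and Corollary~\ref{pstar}(a),
\begin{equation}\label{hinge}
\frac{Th_k}{\mu_k}\ge\sum_j\nu_j\frac{h_k(S_j)}{\mu_k}\ge\frac{V(u)}u\ge\lambda.
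\end{equation}
This $k$ belongs to the deterministic set $\mathcal K=\{k\ge0:F_k\le1/\lambda,\ F_{k+1}>\nu_*/\lambda\}$. Since $F_{\lceil n\alpha\rceil}\ge1/2$ \cite{KB}, every $k\in\mathcal K$ is at most $\lfloor n\alpha\rfloor=K+1$.

\emph{Case 1: $k=K+1$.} By Markov's inequality, \eqref{hinge} has probability at most $1/\lambda$. If $n\alpha<1$, this is the only case.

\emph{Case 2: $k\le K$.} For $l\le k$ we have $\pi_l(\lceil s_k\rceil)\ge C^{-1}\theta_l(1+s_k-s_l)^{-6}$. Lemma~\ref{binom}(c) therefore gives
\[
Th_k/\mu_k\le C_1\big(1+w(\lceil s_k\rceil)\big)
\]
with an absolute constant $C_1$. If $\lambda\ge2C_1$, then \eqref{hinge} implies $w(\lceil s_k\rceil)\ge\lambda/(2C_1)\ge1$.

If $k<k'\le K$ both belong to $\mathcal K$, then by \eqref{geom},
\[
s_{k'}-s_k\le1+\log(F_{k'}/F_{k+1})\le1+\log(1/\nu_*).
\]
Hence the times $\lceil s_k\rceil$ in this case take $J\le\min\{n,\,3+\log(1/\nu_*)\}$ distinct values. Apply Lemmas~\ref{moving} and~\ref{static} at these times, with $\lambda/(2C_1)$ in place of $\lambda$. The probability of Case 2 is at most $C\log(e+J)/\lambda$, which completes the proof.
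\end{proof}

\section{Consequences for some FDR and FWER controlling algorithms}

Put $\Lambda\coloneqq C_0\log(e+\min\{n,\log m\})$. Recall that BH at level $q$ rejects the $D$ smallest p-values, where $D$ is the largest integer such that at least $D$ p-values are at most $qD/m$. The false discovery proportion FDP is the number of rejected true nulls divided by $\max\{D,1\}$, and the FDR is its expectation.

\begin{corollary}\label{fdr}
Assume \eqref{type}, and let $\delta,q,\gamma\in(0,1)$. Whatever the dependence among the $m$ losses:
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, simultaneously for all $u>0$, at most $\Lambda m_0u/\delta$ true nulls have $p_j\le u$.
\item[(b)] The ordered null p-values satisfy $\Prob\big(p_{(r)}\le\delta r/m_0\text{ for some }r\le m_0\big)\le\Lambda\delta$.
\item[(c)] BH at level $q$ has $\mathrm{FDR}\le\Lambda q\log(e/q)$. At level $q=\gamma/(3\Lambda\log(e/\gamma))$ it has $\mathrm{FDR}\le\gamma$.
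\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{main} with $\nu_j=1/m_0$. For (c) we use Su's linking argument \cite{Su}. At most $m_0MqD/m$ true nulls are rejected, so $\mathrm{FDP}\le\min\{1,qM\}$. We may assume $\Lambda q\le1$. Then
\[
\mathrm{FDR}\le\int_0^1\min\{1,\Lambda q/t\}\,dt=\Lambda q\log\frac e{\Lambda q}.
\]
Both claims follow, the second because $\log(3t)\le2t$ for $t=\log(e/\gamma)\ge1$.
\end{proof}

Part (a) bounds the number of wrongly certified configurations at a threshold chosen after seeing the data. By (b), the Simes test at level $\delta/\Lambda$ is valid for every intersection hypothesis. Closed testing with these tests therefore controls the FWER and gives the simultaneous confidence bounds of \cite{GS}. Unlike the fixed sequence algorithm, these procedures need no prior ordering of the hypotheses.

Some correction to BH is necessary, even with the PRW p-value. The next result is proved in the Appendix. As in Lei's Gaussian example \cite{Lei}, a common factor moves the null and non-null statistics in opposite directions.

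\begin{proposition}\label{lower}
Let $n\ge3$ and $0<q\le n^{-n}/2$. There are $\alpha$, $m$ and i.i.d.\ observations for which BH at level $q$, applied to the PRW p-values, has $\mathrm{FDR}\ge(n-2)q/6$.
\end{proposition}

The largest admissible $n$ is asymptotic to $\log(1/q)/\log\log(1/q)$, and then $\Lambda=O(\log\log(1/q))$. In this example the first bound of Corollary~\ref{fdr}(c) is thus sharp up to a factor $O((\log\log(1/q))^2)$.

Theorem~\ref{main} also has a consequence outside of testing.

\begin{corollary}
Let $r\ge2$ and $f:\{1,\dots,r\}^n\to\mathbb{R}$. Let $f^*(x)$ be the largest average of $|f|$ over a Hamming ball centered at $x$. Then for all $\lambda>0$,
\[
\#\{x:f^*(x)\ge\lambda\}\le\frac{C_0\log(e+n)}\lambda\sum_x|f(x)|.
\]
\end{corollary}

\begin{proof}
Normalize so that $\sum|f|=1$, and let $X$ be uniform on $\{1,\dots,r\}^n$. For $z$ in the support of $f$ take $\nu_z=|f(z)|$, $L_{iz}=\one\{X_i\ne z_i\}$ and $p_z=F_{S_z}$, with $\alpha=1-1/r$. A ball of radius $k$ has $r^nF_k$ points, so $f^*(X)\le r^{-n}M$.
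\end{proof}

Two questions remain. We do not know whether $\Lambda$ can be replaced by an absolute constant. We have also not computed $C_0$, so our results improve the order of the correction but do not yet provide a numerical substitute for the harmonic sum at moderate $m$.

\begin{thebibliography}{99}
\bibitem{Alvarez} J. Alvarez. A distribution-free valid p-value for finite samples of bounded random variables. arXiv:2405.08975, 2024.
\bibitem{LTT} A. N. Angelopoulos, S. Bates, E. J. Cand\`es, M. I. Jordan and L. Lei. Learn then Test: calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.
\bibitem{RCPS} S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. \emph{J. ACM} 68, 2021.
\bibitem{BHPS} I. Benjamini, O. H\"aggstr\"om, Y. Peres and J. E. Steif. Which properties of a random sequence are dynamically sensitive? \emph{Ann. Probab.} 31, 2003.
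\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 1995.
\bibitem{BY} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 2001.
\bibitem{Bentkus} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32, 2004.
\bibitem{Dobriban} E. Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.
\bibitem{GS} J. J. Goeman and A. Solari. Multiple testing for exploratory research. \emph{Statist. Sci.} 26, 2011.
\bibitem{GuoRao} W. Guo and M. B. Rao. On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference} 138, 2008.
\bibitem{HKS} A. W. Harrow, A. Kolla and L. J. Schulman. Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. \emph{Theory Comput.} 10, 2014.
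\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Hommel} G. Hommel. Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical J.} 25, 1983.
\bibitem{KB} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34, 1980.
\bibitem{Lei} L. Lei. How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812, 2026.
\bibitem{PRW} C. Pelekis, J. Ramon and Y. Wang. On the Bernstein--Hoeffding method. arXiv:1503.02284, 2015.
\bibitem{Rota} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.} 68, 1962.
\bibitem{ShangGuo} Z. Shang and W. Guo. A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898, 2026.
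\bibitem{Simes} R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 1986.
\bibitem{SS} D. Spector and C. B. Stockdale. The weak-type $(1,1)$ bound for the Hardy--Littlewood maximal function is $O(\sqrt n\log n)$. arXiv:2609.05377, 2026.
\bibitem{Su} W. J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.
\bibitem{Wei} Z. Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
\bibitem{Zhang} X. Zhang. Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513, 2026.
\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{binom}}

Let $v=n\alpha(1-\alpha)$ be the variance of $N$, so that $\beta_k=v+\alpha d_k$. We first show that for $0\le k\le K$,
\begin{equation}\label{hazard}
\frac{b_k}{F_k}\le\theta_k+\beta_k^{-1/2},\qquad\beta_k^{-1/2}\le8(\theta_k+b_k).
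\end{equation}
By \eqref{ratio}, $d_ib_i=\beta_ib_i-\beta_{i-1}b_{i-1}$, where the last term is zero for $i=0$. Hence
\[
\sum_{i\le k}d_ib_i=\beta_kb_k,\qquad
\sum_{i\le k}d_i^2b_i=d_k\beta_kb_k+\sum_{i\le k}(1-\alpha)i\,b_i\le d_k\beta_kb_k+\beta_kF_k.
\]
By Cauchy--Schwarz, $x=\beta_kb_k/F_k$ satisfies $x^2\le d_kx+\beta_k$. So $x\le d_k+\sqrt{\beta_k}$, which is the first inequality.

The second is clear unless $1\le d_k<\sqrt{\beta_k}/4$. In that case $\beta_k>16$. By Chebyshev's inequality, at least $3/4$ of the mass of $N$ lies on at most $4\sqrt{\beta_k}+1$ integers. Thus $b_{k_*}\ge1/(6\sqrt{\beta_k})$ at the mode $k_*=\lfloor(n+1)\alpha\rfloor$. We have $0\le k_*-k\le2d_k$, and $b_i/b_{i+1}\ge b_k/b_{k+1}\ge1-\theta_k$ for $k\le i<k_*$. Therefore
\[
b_k\ge(1-2d_k\theta_k)\,b_{k_*}\ge\tfrac78b_{k_*}\ge\frac1{8\sqrt{\beta_k}}.
\]

(a) Put $\zeta_k=d_k\theta_k$. For $k<K$ we have $0\le\theta_k-\theta_{k+1}\le1/\beta_k$, so
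\[
0\le\zeta_k-\zeta_{k+1}=d_k(\theta_k-\theta_{k+1})+\theta_{k+1}\le2\theta_k.
\]
For $l<k$ it follows that
\[
0\le\zeta_l(\theta_l-\theta_k)\le d_l(\theta_l-\theta_k)\le\zeta_l-\zeta_k\le2(1+s_k-s_l).
\]
Since $|s_{k(s)}-s_{k(s')}|\le1+|s-s'|$ and $\rho\ge1$, this proves (a).

(b) At most $\sqrt v$ indices have $1\le d_k\le\sqrt v$, and by \eqref{hazard} each contributes at most $8/\sqrt v$. Every other term is at most $\beta_k/d_k^3\le v/d_k^3+1/d_k^2$. These $d_k$ are spaced one apart and are at least $\max\{1,\sqrt v\}$, so their total contribution is bounded.

(c) Put $a=s_k-s_l$. By \eqref{geom} and \eqref{hazard},
\[
1/F_k\le e^{-a}/F_l\le9e^{-a}(1+\theta_l/b_l).
\]
Since $b_i\le b_k$ for $i\le k$, we have $\mu_k\ge\sum_{j\ge0}(F_k-jb_k)_+\ge F_k^2/(2b_k)$. Thus
\[
F_k/\mu_k\le2(\theta_k+\beta_k^{-1/2}).
\]
As $\theta_i$ decreases, $(k+1-l)\theta_k\le1+a$. If $j=k-i\ge\sqrt{\beta_k}$, then $\theta_i\ge j/(\beta_k+j)\ge1/(2\sqrt{\beta_k})$. So at most $2a\sqrt{\beta_k}$ indices $i\in(l,k]$ are of this kind, and at most $2\sqrt{\beta_k}$ are not. Hence $(k+1-l)\beta_k^{-1/2}\le3+2a$. Combining these bounds,
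\[
\frac{h_k(l)}{\mu_k}=(k+1-l)\,\frac{F_k}{\mu_k}\,\frac1{F_k}\le C(1+a)e^{-a}(1+\theta_l/b_l),
\]
which implies (c).\qed

\subsection*{Proof of Proposition~\ref{lower}}

Fix $n$ and $q$, and take $\alpha=1-\eta/n$. Below, $o(1)$ refers to letting first $m\to\infty$ and then $\eta\downarrow0$. A total loss $x\ge n-1$ has PRW p-value at least $1$. A total loss $x<n-1$ with $\lceil x\rceil=n-g$ has p-value
\[
u_g\coloneqq\frac{F_{n-g}}{\theta_{n-g}}=(1+o(1))\binom ng\Big(\frac\eta n\Big)^g.
\]
In particular $u_{g+1}=o(u_g)$.

Observation $i$ consists of independent variables $I_i\sim Bernoulli(1/n)$ and $Y_{ij}\sim Bernoulli(\eta)$, $j\le m$. Let $G=\sum_iI_i$. For each $g\in\{2,\dots,n-1\}$, a group of $\lceil mu_g/q\rceil$ configurations has the loss
\[
1-\frac gn+\frac1n\Big(I_i-\frac gn\Big)\in[0,1].
\]
These configurations have risk less than $\alpha$. Their total loss is $n-g+(G-g)/n$, so their p-value is $u_g$ if $G\le g$ and $u_{g-1}$ otherwise. The remaining $(1-o(1))m$ configurations have losses $1-I_iY_{ij}$, with mean $\alpha$. We count them as nulls for now.

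Condition on the $I_i$, with $G=g\in\{2,\dots,n-1\}$. The null values of $n-S_j$ are then independent $Bin(g,\eta)$ variables, and we apply the law of large numbers. For $1\le l<g$, the proportion of all configurations that are null and have p-value at most $u_l$ is at most
\[
(1+o(1))\binom gl\eta^l\le(1+o(1))\,n^nu_l\le(1+o(1))\frac{u_l}{2q}.
\]
The non-nulls with p-value at most $u_l$ belong to groups of index greater than $l$, and their proportion is $o(u_l)$. So fewer than $mu_l/q$ p-values are at most $u_l$. On the other hand, group $g$ alone supplies at least $mu_g/q$ p-values equal to $u_g$. Hence BH rejects exactly the p-values that are at most $u_g$.

There are $(1+o(1))m\eta^g$ nulls among these rejections, and at most $2mu_g/q$ rejections in total. Thus
\[
\mathrm{FDP}\ge(1-o(1))\,\frac{q\,n^g}{2\binom ng},\qquad\text{while}\qquad
\Prob(G=g)\ge\frac1e\binom ng n^{-g}.
\]
Summing over $g$ gives $\mathrm{FDR}\ge(1-o(1))(n-2)q/(2e)$, which exceeds $(n-2)q/6$ for suitable $\eta$ and $m$. Finally, keep $\alpha$ and $m$ fixed and slightly decrease the success probability of the $Y_{ij}$. The null risks become strictly larger than $\alpha$, as in \eqref{hyp}, and the FDR changes continuously.\qed

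\end{document}
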